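# The price of a covariate in the estimation of distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a family of distributions can be estimated in total variation at the minimax rate $k^{-\alpha}$ from $k$ independent and identically distributed observations. We ask how fast one can estimate a conditional distribution which takes its values in this family and is Lipschitz continuous in a $d$-dimensional covariate. The known examples give $n^{-\alpha/(1+\alpha d)}$. We show that this is a lower bound for every family, and that it is attained if the family is convex or $\alpha=1$. For every $\alpha<1$ it fails in general: the worst possible rate is $(n\log^d n)^{-\alpha/(d+1)}$, up to constant factors, and every exponent between the two occurs. The upper bound rests on analytic continuation and the lower bound on secret sharing.

*Key words and phrases:* conditional distribution, extrapolation, minimax risk, partitioning estimate, rate of convergence, secret sharing, total variation.

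## 1 Introduction

Let $\lambda$ be a $\sigma$-finite measure on $\mathbb R^{d'}$, for example the counting measure on $\mathbb N_0$ or the Lebesgue measure. Let $\mathcal F$ be the set of probability measures having a density with respect to $\lambda$. It is a separable metric space under the total variation distance
$$V(P,Q)=\sup_B|P(B)-Q(B)|.$$
The difficulty of estimating a member of a family $\mathcal Q\subseteq\mathcal F$ is measured by
$$r_k(\mathcal Q)=\inf_T\sup_{Q\in\mathcal Q}\mathbf E\,V(T(Y_1,\dots,Y_k),Q),$$
where $Y_1,\dots,Y_k$ are independent with distribution $Q$. Throughout, estimates are Borel maps into $\mathcal F$. They may be randomized, since by convexity of $V$ the randomization can be averaged out.

Now let the unknown member of $\mathcal Q$ depend on a covariate. For a random vector $(X,Y)$, write $\mu$ for the distribution of $X$ and $P_x$ for the conditional distribution of $Y$ given $X=x$. Let $\mathcal L(\mathcal Q)$ be the class of distributions of $(X,Y)$ for which there is a Borel set $S\subseteq[0,1)^d$ with $\mu(S)=1$ and
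$$P_x\in\mathcal Q,\qquad V(P_x,P_z)\le\|x-z\|\qquad(x,z\in S).\tag{1}$$
Here $\|\cdot\|$ is the maximum norm. Nothing else is assumed about $\mu$. For estimates $\hat P_n$ based on $n$ independent copies of $(X,Y)$, put
$$R_n(\mathcal Q)=\inf_{\hat P_n}\sup_{\mathcal L(\mathcal Q)}\mathbf E\int V(\hat P_n(\cdot|x),P_x)\,\mu(dx).$$

Györfi and Kohler (2007) bounded this error for partitioning estimates under Lipschitz conditions. They obtained $n^{-1/(d+2)}$ for discrete responses and $n^{-1/(d+d'+2)}$ for Lipschitz densities. They also observed that their estimate which exploits a Poisson form of $P_x$ has the same rate as the one which ignores it. Without a covariate, the corresponding rates are $k^{-1/2}$ and $k^{-1/(d'+2)}$. So the form of the family seems to matter only through $r_k$, according to the rule
$$r_k(\mathcal Q)\asymp k^{-\alpha}\quad\Longrightarrow\quad R_n(\mathcal Q)\asymp n^{-\alpha/(1+\alpha d)}.\tag{2}$$
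In other words, for accuracy $\varepsilon$ the covariate multiplies the required sample size by $\varepsilon^{-d}$, the number of cells of side $\varepsilon$.

Later minimax results agree with (2). Li, Neykov and Balakrishnan (2022) treated Hölder densities under smoothness in total variation; see Tang and Yang (2025) for further smoothness classes. Mazzetto and Upfal (2023) treated finite alphabets when the covariate is time. For general classes of bounded conditional densities, Bilodeau, Foster and Roy (2023) determined the Kullback–Leibler risk up to logarithmic factors, in terms of empirical entropy. We know of no work which asks whether (2) holds for every family, or what $r_k(\mathcal Q)$ alone implies about $R_n(\mathcal Q)$.

We answer both questions. If $r_k(\mathcal Q)\asymp k^{-\alpha}$ with $0<\alpha<1$, then
$$c\cdot n^{-\frac{\alpha}{1+\alpha d}}\ \le\ R_n(\mathcal Q)\ \le\ c'\cdot(n\log^dn)^{-\frac{\alpha}{d+1}}.\tag{3}$$
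Both bounds are attained up to constants, and all intermediate exponents occur. The rule (2) holds for convex families, and for all families if $\alpha=1$. In contrast, a family with the parametric rate $k^{-1/2}$ can have the exponent $1/(2d+2)$ in place of $1/(d+2)$.

The logarithm in (3) is a gain. A sample of size $k$ from a cell of side much smaller than $1/k$ is nearly indistinguishable from a sample from a single member of $\mathcal Q$, which suggests the effective sample size $k=n^{1/(d+1)}$. We show that cells larger by a factor of order $\log n$ can always be used, and that in general no larger ones can.

The closest earlier result on the negative side is due to Ben-David et al. (2023). Building on Lechner and Ben-David (2023), they constructed a family with $r_k\to0$ which cannot be estimated robustly. Each member has a small atom which reveals its identity, and an adversary deletes this atom. We borrow the idea of such a label. Deleting it is not possible here, because every $P_x$ must belong to $\mathcal Q$. Indeed, we shall see that a family of this kind obeys (2). We therefore split the label into shares as in Shamir (1979), and renew the shares as $x$ moves.

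Section 2 deals with the left-hand side of (3) and Section 3 with the right-hand side. Section 4 contains the proofs.

## 2 The smallest price

Let $0<\alpha\le1$ and $c_1,c_2>0$. We use the conditions
$$r_k(\mathcal Q)\ge c_1k^{-\alpha}\qquad(k\ge1)\tag{4}$$
and
$$r_k(\mathcal Q)\le c_2k^{-\alpha}\qquad(k\ge1).\tag{5}$$
The letter $c$ denotes positive constants which depend only on $d,\alpha,c_1,c_2$ and may change from line to line.

**Theorem 1** *Assume (5).*

**a)** *If (4) holds too, then*
$$R_n(\mathcal Q)\ge c\cdot n^{-\alpha/(1+\alpha d)}.$$
*For convex $\mathcal Q$ this remains true if $X$ is known to be uniform on $[0,1)^d$.*

**b)** *If $\mathcal Q$ is convex or $\alpha=1$, then*
$$R_n(\mathcal Q)\le c\cdot n^{-\alpha/(1+\alpha d)}.$$

**Remark 1.** For convex families, part b) is the partitioning argument of Györfi and Kohler (2007) in abstract form. Part a) needs no construction specific to the family. For example, the nonincreasing densities on $[0,1]$ bounded by $2$ have $r_k\asymp k^{-1/3}$ (Birgé (1987)), and hence $R_n\asymp n^{-1/(d+3)}$.

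## 3 The largest price

The responses in a cell come from a mixture of members of $\mathcal Q$. Without convexity, (5) says nothing directly about such mixtures. Our main result shows what can still be achieved.

**Theorem 2** *Let $0<\alpha<1$ and let $\mathcal Q$ be any family satisfying (5). Then, for $n\ge2$,*
$$R_n(\mathcal Q)\le c\cdot(n\log^dn)^{-\alpha/(d+1)}.$$

Neither the exponent nor the power of the logarithm can be improved.

**Theorem 3** *For all $d\ge1$ and $0<\alpha<1$ there is a family $\mathcal Q$ of uniform distributions on finite unions of intervals of the real line such that*
$$r_k(\mathcal Q)\asymp k^{-\alpha}\qquad\text{and}\qquad R_n(\mathcal Q)\asymp(n\log^dn)^{-\alpha/(d+1)}.$$
*The lower bound on $R_n$ remains true if $X$ is known to be uniform on $[0,1)^d$.*

The next theorem shows that (3) is the only restriction on the exponent.

**Theorem 4** *Let $0<\alpha<1$. Among the families of densities on the real line with $r_k\asymp k^{-\alpha}$ there is one with $R_n\asymp n^{-\alpha/(1+\alpha d)}$. For each $\beta$ satisfying*
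$$\frac{\alpha}{d+1}\le\beta<\frac{\alpha}{1+\alpha d}$$
*there is also one with $R_n\asymp(n\log^dn)^{-\beta}$.*

**Remark 2.** The estimate of Theorem 2 uses $\mathcal Q$ only through given estimates for identically distributed data and their risk bound. It applies them to artificial samples whose heterogeneity is governed by a parameter, and extrapolates in this parameter. This resembles the simulation-extrapolation method of Cook and Stefanski (1994). Logarithmic gains from extrapolation are known in other problems, see Orlitsky, Suresh and Wu (2016). We make no claim of computational efficiency.

**Remark 3.** In the proof of Theorem 3, the lower bound comes entirely from a part of $P_x$ which does not depend on $x$. The covariate does its harm by moving another part, whose mass is of smaller order than the error.

## 4 Proofs

We repeatedly use $V(P^{\otimes k},Q^{\otimes k})\le kV(P,Q)$. It implies that the risk of a fixed estimate is continuous in the underlying distribution.

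### 4.1 Proof of Theorem 1

The first lemma is a version of the minimax theorem (cf. Le Cam (1986)).

**Lemma 1** *If $b<r_k(\mathcal Q)$, there is a finitely supported prior on $\mathcal Q$ whose Bayes risk for $k$ observations exceeds $b$.*

**Proof.** Suppose not, and let $Q_1,Q_2,\dots$ be dense in $\mathcal Q$. The loss is convex, so the separating hyperplane theorem in $\mathbb R^i$ gives an estimate $T_i$ with risk at most $b+1/i$ at $Q_1,\dots,Q_i$.

We may assume that $\lambda$ is a probability measure. The densities $f_i(y_1,\dots,y_k,y)$ of the $T_i$ are then bounded in $L_1(\lambda^{\otimes(k+1)})$. By Komlós (1967), a bounded sequence in $L_1$ has a subsequence whose Cesàro means converge almost everywhere. Call the limit $f$. By Fatou's lemma, $\int f\,\lambda(dy)\le1$ almost everywhere.

The loss of $T_i$ at a density $q$ equals $\int(q-f_i)_+\,\lambda(dy)$. Convexity and dominated convergence give $\mathbf E\int(q-f)_+\,\lambda(dy)\le b$ at every $Q_j$. Hence the estimate with density $f+1-\int f\,\lambda(dy)$ has risk at most $b$ at every $Q_j$, and by continuity on all of $\mathcal Q$. This is a contradiction. □

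**Lemma 2** *Assume that for all $N\ge0$ and $0<h\le1$ there is an estimate $T_{N,h}$, based on $Y_1,\dots,Y_N$, with*
$$\mathbf E\,V(T_{N,h},P_x)\le c\,\big(h+(1+N)^{-\alpha}\big)\qquad(x\in S)\tag{6}$$
*whenever (1) holds on a set $S$ of full measure and diameter at most $h$. Then $R_n(\mathcal Q)\le c\,n^{-\alpha/(1+\alpha d)}$.*

**Proof.** Partition $[0,1)^d$ into cubes $A$ of side $h$, where $1/h$ is an integer. Apply $T_{N_A,h}$ to the $N_A$ observations in $A$. Since $N_A$ is binomial,
$$\sum_A\mu(A)\,\mathbf E\frac1{1+N_A}\le\frac1{nh^d}.$$
By Jensen's inequality the risk is at most $c\,(h+(nh^d)^{-\alpha})$. Choose $h\asymp n^{-\alpha/(1+\alpha d)}$. □

**Proof of a).** We first find a subfamily of small diameter which is still hard to estimate. Fix $k$ and put $\varepsilon=2c_2k^{-\alpha}$. By (5) and separability, there is an estimate with countably many values whose risk for $k$ observations is at most $\varepsilon$ on $\mathcal Q$. Apply it to three independent samples from $Q\in\mathcal Q$. Let $\hat F$ be a member of a closest pair among the three results, and put $Z=V(\hat F,Q)$. If two results are within $u$ of $Q$, then $Z\le3u$. Markov's inequality therefore gives
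$$\mathbf P\{Z>v\}\le27\varepsilon^2/v^2,\qquad\mathbf E\{ZI_{\{Z>v\}}\}\le54\varepsilon^2/v.$$

Let $K=2592\,c_2/c_1$ and $\mathcal Q_F=\{Q\in\mathcal Q:V(Q,F)\le K\varepsilon\}$, and let $\rho$ be the supremum of $r_k(\mathcal Q_F)$ over the nonempty $\mathcal Q_F$. Apply a nearly minimax estimate for $\mathcal Q_{\hat F}$ to a fourth sample. Use $\hat F$ instead if $\mathcal Q_{\hat F}$ is empty or the result is farther than $2K\varepsilon$ from $\hat F$. On $\{Z\le K\varepsilon\}$ this replacement does not increase the loss. On the complement the loss is at most $Z+2K\varepsilon\le3Z$. Thus
$$\frac{c_1}4k^{-\alpha}\le r_{4k}(\mathcal Q)\le\rho+\frac{162\,\varepsilon}K=\rho+\frac{c_1}8k^{-\alpha}.$$
By Lemma 1 there is a finitely supported prior $\pi$ on $\mathcal Q$ with Bayes risk at least $c_1k^{-\alpha}/10$, whose support has diameter at most $2K\varepsilon$. Fix $Q_0$ in this support.

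Put $N=\lfloor1/(8K\varepsilon)\rfloor$, and take the smallest $k$ with $kN^d\ge2n$. Then $k\le c\,n^{1/(1+\alpha d)}$. Partition $[0,1)^d$ into $N^d$ equal cubes $A$, draw the $Q_A$ independently from $\pi$, and set
$$P_x=(1-\psi(x))Q_0+\psi(x)Q_A,\qquad\psi(x)=\min\{1,4N\operatorname{dist}(x,\partial A)\}\qquad(x\in A).$$
The map $x\mapsto P_x$ has Lipschitz constant at most $4N\cdot2K\varepsilon\le1$. Let $X$ be uniform on $\{\psi=1\}$, or, if $\mathcal Q$ is convex, on $[0,1)^d$. In both cases (1) holds, $\mu(A)=N^{-d}$ and $\mu\{\psi=1\}\ge2^{-d}$.

Fix $A$ and $x\in A$ with $\psi(x)=1$. With probability at least $1/2$, at most $k$ covariates fall into $A$. Condition on such covariates and on all $Q_{A'}$ with $A'\ne A$. The data can then be generated by randomization from $k$ observations with distribution $Q_A=P_x$. Hence the Bayes risk at $x$ is at least $c_1k^{-\alpha}/20$. Integration over $x$ gives a).

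**Proof of b).** We verify (6). The $Y_i$ are independent with distribution $\bar P=\int P_z\,\mu(dz)$, and $V(\bar P,P_x)\le h$. If $\mathcal Q$ is convex, then $\bar P$ lies in its closure, and (6) follows from (5) and continuity of the risk.

For $\alpha=1$ we combine majority votes, as in Nemirovsky and Yudin (1983), with the intersection device of Lepski (1990). Put $k_0=\min\{N,1/(10h)\}$. If $k_0<1$, then (6) is trivial. Otherwise, for each power of two $k\le k_0$, form $\lfloor N/k\rfloor$ disjoint groups of $k$ responses. Apply to each group an estimate with risk at most $2c_2/k$ on $\mathcal Q$. Let $C_k$ be the set of $F\in\mathcal F$ whose distance to more than half of the results is less than $20c_2/k$. This set is open and has diameter at most $40c_2/k$.

Since $kh\le1/10$, each result is at distance less than $20c_2/k$ from $P_x$ with probability at least $8/10$. By Hoeffding's inequality,
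$$\mathbf P\{P_x\notin C_k\}\le e^{-N/(12k)}.$$
Take the largest $k$ for which $C_1\cap C_2\cap C_4\cap\dots\cap C_k$ is nonempty, and output the first point of a fixed dense sequence which lies in this intersection. If $C_1$ is empty, output anything.

If $P_x$ lies in all $C_k$, the error is at most $80c_2/k_0$. If $k$ is the first index with $P_x\notin C_k$, the error is at most $c/k$. The expected error is therefore at most
$$\frac c{k_0}+\sum_{k=1,2,4,\dots}\frac ck\,e^{-N/(12k)}\le c\Big(h+\frac1N\Big).\qquad\square$$

### 4.2 Proof of Theorem 2

Put $a=2^{-(d+2)}$. For probability measures $F_0,\dots,F_L$ and $z\in\mathbb C$, define
$$F(z)=F_0+\sum_{\ell=1}^Lz^\ell(F_\ell-F_{\ell-1})=\sum_{\ell=0}^{L-1}z^\ell(1-z)F_\ell+z^LF_L.\tag{7}$$
For $0\le z\le a$ this is a mixture in which $F_\ell$ has weight at most $a^\ell$. Sampling from it thus requires few observations from the $F_\ell$ with large $\ell$. The next lemma shows that such samples suffice to approximate probabilities under $F(1)^{\otimes k}=F_L^{\otimes k}$.

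**Lemma 3** *For each $t\ge1$ there are nodes $z_0,\dots,z_D\in[0,a]$ and real weights $v_0,\dots,v_D$ with*
$$1\le W:=\sum_i|v_i|\le(2e/a)^{81t}$$
*and the following property. If $k\ge1$ and $V(F_{\ell-1},F_\ell)\le2^{1-\ell}t/k$ for $\ell=1,\dots,L$, then for every Borel set $E$*
$$\Big|\sum_iv_i\,F(z_i)^{\otimes k}(E)-F_L^{\otimes k}(E)\Big|\le\frac1{20}.$$

**Proof.** Take $D=\lceil80t\rceil$, $z_i=ai/D$ and the Lagrange weights $v_i=\prod_{l\ne i}(1-z_l)/(z_i-z_l)$. They sum to one, and
$$W\le\sum_{i=0}^D\frac{(D/a)^D}{i!\,(D-i)!}=\frac{(2D/a)^D}{D!}\le(2e/a)^{81t}.$$
For $|z|=3/2$, the total mass of the variation of the complex measure $F(z)$ is at most
$$1+\frac{4t}k\sum_{\ell\ge1}(3/4)^\ell=1+\frac{12t}k.$$
So the polynomial $G(z)=F(z)^{\otimes k}(E)$ is bounded by $e^{12t}$ on this circle. By the residue theorem,
$$\Big|G(1)-\sum_iv_iG(z_i)\Big|=\frac1{2\pi}\left|\oint_{|z|=3/2}\ \prod_{l=0}^D\frac{1-z_l}{z-z_l}\cdot\frac{G(z)}{z-1}\,dz\right|\le3\,(4/5)^De^{12t}\le\frac1{20}.\qquad\square$$

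**Proof of Theorem 2.** Since $R_n\le1$, we may assume that $n$ exceeds a constant depending on $d$ and $\alpha$.

*Step 1: Parameters.* Put
$$\kappa=\frac{1-\alpha}{8(d+1)},\qquad t=\frac{\kappa\log n}{81\log(2e/a)},\qquad k^*=(nt^d)^{1/(d+1)},\qquad L=\lceil\log_2(20t)\rceil.$$
Take $z_i,v_i$ from Lemma 3, so that $W\le n^\kappa$. Choose disjoint subsamples, numbered $\ell=0,\dots,L$, of sizes $n_\ell=\lfloor n2^{-\ell-1}\rfloor$.

Let $\mathcal K$ be the set of powers of two in $[\sqrt{k^*},k^*]$. In Steps 1–4 we fix $k\in\mathcal K$. Let $\varepsilon$ and $h$ be the integer powers of two with
$$k^{-\alpha}/2<\varepsilon\le k^{-\alpha},\qquad t/(2k)<h\le t/k,$$
and put
$$M=(\varepsilon/h)^d,\qquad m_\ell=\lceil2ka^\ell\rceil,\qquad\delta=\delta_k=(40c_2+1)k^{-\alpha}.$$
We have $k^{1-\alpha}\ge n^{4\kappa}$ and $a^L\ge(40t)^{-(d+2)}$. Hence, for large $n$,
$$n^{3\kappa}\le M\le n,\qquad ka^L\ge n^\kappa,\qquad\frac{m_\ell}{n_\ell}\le\frac{12k}n\,2^{-\ell(d+1)}.\tag{8}$$
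Let $T$ be an estimate for $k$ observations with risk at most $2c_2k^{-\alpha}$ on $\mathcal Q$.

*Step 2: The estimate on one cell.* Let $A\subseteq[0,1)^d$ be a dyadic cube of side $\varepsilon$. We define a procedure which either outputs one distribution for all $x\in A$ or abstains.

An *$\ell$-cube* is a dyadic subcube of $A$ of side $h2^{-\ell}$. There are $M2^{\ell d}$ of them. A *chain* is a sequence $B_0\supset\dots\supset B_L$ in which $B_\ell$ is an $\ell$-cube. Given a list of chains, with repetitions allowed, let $\nu(B)$ be the number of its chains which contain the cube $B$. A list of $M$ chains is *feasible* if, for every $\ell$, every $\ell$-cube $B$ contains at least $m_\ell\,\nu(B)$ covariates of subsample $\ell$.

If no list is feasible, abstain. Otherwise take the first feasible list in a fixed order. For every $\ell$, allot to each chain $m_\ell$ responses of subsample $\ell$ whose covariates lie in the $\ell$-cube of that chain. Do this in the order of the indices, using no response twice.

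For chain $j$, draw an index $i_j$ with $\mathbf P\{i_j=i\}=|v_i|/W$, and let $\sigma_j$ be the sign of $v_{i_j}$. Draw $k$ independent levels $\ell$ according to the mixture weights in (7) at $z=z_{i_j}$. For each level drawn, take the next unused response allotted to the chain at that level. Abstain if some supply runs out. Otherwise apply $T$ to these $k$ responses and call the result $T_j$. The draws for different chains are independent.

Define the score
$$H(F,u)=\frac WM\sum_{j=1}^M\sigma_j\,I_{\{V(T_j,F)\le u\}}.$$
Output the first $T_j$ with $H(T_j,2\delta)\ge1/2$. Abstain if there is none.

*Step 3: Existence of a feasible list.* Assume that $\mu(A)\ge100Mk/n$. We construct, one chain at a time, a deterministic list with
$$2m_\ell\,\nu(B)\le n_\ell\,\mu(B)\qquad\text{for all $\ell$ and all $\ell$-cubes }B.\tag{9}$$
Suppose that fewer than $M$ chains have been chosen. Call an $\ell$-cube $B$ blocked if $2m_\ell(\nu(B)+1)>n_\ell\mu(B)$. By (8), the blocked cubes have total measure at most
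$$\sum_{\ell=0}^L\frac{2m_\ell}{n_\ell}\,(M+M2^{\ell d})\le\frac{48Mk}n\sum_{\ell\ge0}2^{-\ell}<\mu(A).$$
So some point of $A$ lies in no blocked cube, and its chain can be added without violating (9).

By (9) and Chernoff's bound, an $\ell$-cube of the final list contains too few covariates with probability at most $e^{-m_\ell/4}$. Hence a feasible list exists, except with probability at most $M(L+1)e^{-n^\kappa/2}$.

*Step 4: Accuracy.* Now let $A$ be any cell with $\mu(A)>0$. For every $\ell$, condition on which $\ell$-cube, if any, contains each covariate of subsample $\ell$. This determines the list and the allotment. Assume that a feasible list exists. Under the conditioning the responses are independent, and a response from the cube $B$ has distribution
$$P_B=\frac1{\mu(B)}\int_BP_x\,\mu(dx).$$

The number of times a chain draws level $\ell$ is binomial with mean at most $ka^\ell$. So some supply runs out with probability at most $M(L+1)e^{-n^\kappa/3}$. For the analysis, extend every supply by fictitious independent responses with the appropriate distribution $P_B$. This changes the procedure only on the event just bounded.

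The pairs $(\sigma_j,T_j)$ are now independent. Let chain $j$ be $B_0\supset\dots\supset B_L$. Given $i_j=i$, its $k$ responses have distribution $F(z_i)^{\otimes k}$, with $F_\ell=P_{B_\ell}$ in (7). By (1),
$$V(F_{\ell-1},F_\ell)\le2^{1-\ell}h\le2^{1-\ell}t/k.$$
Let $\pi_j$ be the distribution of $T$ under $F_L^{\otimes k}$, and write $U(F,u)$ for the closed ball in $\mathcal F$ with center $F$ and radius $u$. Lemma 3 gives
$$\Big|\mathbf E\{W\sigma_jI_{\{V(T_j,F)\le u\}}\}-\pi_j(U(F,u))\Big|\le\frac1{20}.\tag{10}$$

Fix $x^*\in A\cap S$ and put $P^*=P_{x^*}$. Almost surely $\mu(B_L)>0$, so we can pick $x\in B_L\cap S$. Under $P_x^{\otimes k}$, the estimate $T$ is within $40c_2k^{-\alpha}$ of $P_x$ with probability at least $19/20$. Moreover,
$$V(P_x,P^*)\le k^{-\alpha},\qquad V(F_L^{\otimes k},P_x^{\otimes k})\le kh2^{-L}\le1/20.$$
Therefore $\pi_j(U(P^*,\delta))\ge9/10$. Put $\bar H(F,u)=\mathbf EH(F,u)$. By (10),
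$$\begin{aligned}\bar H(F,u)&\ge0.85&&\text{if }U(F,u)\supseteq U(P^*,\delta),\\ \bar H(F,u)&\le0.15&&\text{if }U(F,u)\cap U(P^*,\delta)=\emptyset.\end{aligned}\tag{11}$$

For fixed $F$ and $u$, Hoeffding's inequality and (8) give
$$\mathbf P\{|H(F,u)-\bar H(F,u)|>0.2\}\le2e^{-M/(50W^2)}\le2e^{-n^\kappa/50}.$$
To treat the random center $F=T_j$, replace $(\sigma_j,T_j)$ in the sum by an independent copy. The new score function has the same distribution as $H$, is independent of $T_j$, and differs from $H$ by at most $2W/M\le0.1$. So, except with probability $2(M+1)e^{-n^\kappa/50}$, we have $|H-\bar H|\le0.3$ at $(P^*,\delta)$ and at every $(T_j,2\delta)$.

On this event, (11) has three consequences:

- $H(P^*,\delta)>0$, so some $T_j$ is within $\delta$ of $P^*$;
- every such $T_j$ has $H(T_j,2\delta)\ge0.55$;
- every $T_j$ farther than $3\delta$ from $P^*$ has $H(T_j,2\delta)\le0.45$.

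Thus the procedure gives an output, and this output is within $4\delta$ of $P_x$ for all $x\in A\cap S$.

*Step 5: Choice of $k$.* For large $n$, the exceptional probabilities in Steps 3 and 4 add up to at most $1/n$. The cells with $\mu(A)<100Mk/n$ have total measure at most
$$\frac{100Mk}{n\varepsilon^d}=\frac{100k}{nh^d}\le100\cdot2^d\,(k/k^*)^{d+1}.$$
Let $X$ be independent of the data. Then the procedure with parameter $k$ abstains at $X$ with probability at most $c\,(k/k^*)^{d+1}+1/n$. It gives an output with error larger than $4\delta_k$ with probability at most $1/n$.

Let $\hat P_n(\cdot|x)$ be the output for the largest $k\in\mathcal K$ which does not abstain at $x$, and let it be arbitrary if all abstain. If the chosen $k$ is not $\max\mathcal K$, then $2k$ abstains. If no $k$ is chosen, then $\min\mathcal K\le2\sqrt{k^*}$ abstains. The risk is therefore at most
$$c\,(k^*)^{-\alpha}+c\sum_{k\in\mathcal K}k^{-\alpha}\Big(\frac k{k^*}\Big)^{d+1}+c\,(k^*)^{-(d+1)/2}+\frac{c\log n}n\ \le\ c\,(k^*)^{-\alpha}.$$
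Since $k^*\asymp(n\log^dn)^{1/(d+1)}$, the proof is complete. □

### 4.3 Proof of Theorem 3

Let $\lambda$ be the Lebesgue measure and let $U$ be uniform on $[0,1)$. For a step function $g:[0,1)\to\mathbb N_0$, let $Q_g$ be the distribution of $U+g(U)$. It is uniform on a finite union of intervals, and
$$V(Q_g,Q_{g'})=\lambda\{g\ne g'\}.$$
Observing $U+g(U)$ is the same as observing $U$ together with its *label* $g(U)$.

*Step 1: The family.* For an integer $j\ge j_0$ put
$$w=2^{-j},\qquad m=(d+1)j,\qquad J=2^m,\qquad\varepsilon=w^\alpha/2,\qquad h=2^{d+3}mw,$$
where $j_0\ge1$ is so large that $h\le1$ for all $j\ge j_0$. Identify the field $\mathbb F_j$ of $2^J$ elements with $\{0,1\}^J$, and fix distinct nonzero $\xi_1,\dots,\xi_{2m}\in\mathbb F_j$. Fix an injective coding $(j,v)\mapsto\langle j,v\rangle\in\{2,3,\dots\}$ of the pairs with $j\ge j_0$ and $v\in\mathbb F_j$.

Divide $[0,\varepsilon)$ into $J$ equal slots. Choose disjoint half-open intervals $I_s\subseteq[1/2,1)$, $s\in\{0,1\}^d$, of length $2mw$, and divide each into $2m$ slots of length $w$.

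A function $g$ *of order $j$* is specified by

- a secret $b=(b_1,\dots,b_J)\in\mathbb F_j$,
- polynomials $p_s$ over $\mathbb F_j$ of degree less than $m$ with $p_s(0)=b$,
- numbers $\tau_s\in[0,1]$ with $\max_s\tau_s=1$.

On slot $i$ of $[0,\varepsilon)$ put $g=b_i$. On the initial part of $I_s$ of length $2mw\tau_s$, put $g=\langle j,p_s(\xi_i)\rangle$ at the points of slot $i$. Elsewhere put $g=0$. Let $\mathcal Q$ consist of the $Q_g$ of all orders.

*Step 2: Upper bound on $r_k$.* We estimate $Q_g$ by $Q_{\hat g}$, with $\hat g$ defined as follows. If no label $\ge2$ is observed, put $\hat g=0$. Otherwise $j$ is known.

For each $I_s$ in which a nonzero label is observed, let $\hat p_s$ be the polynomial of least degree through the observed pairs $(\xi_i,p_s(\xi_i))$. Define $\hat g$ by means of $\hat p_s$ from the left end of $I_s$ up to and including the rightmost observation in $I_s$ with a nonzero label. Put $\hat g=0$ on the rest of $[1/2,1)$.

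If nonzero labels are observed in $m$ different slots of some $I_s$, then $\hat p_s=p_s$ and $b$ is known. In that case put $\hat g=g$ on $[0,1/2)$, and otherwise put $\hat g=0$ there.

On $[1/2,1)$ we use the standard leave-one-out argument. Among $k+1$ observations consider those with nonzero labels in $I_s$. Mark the rightmost one, and mark the leftmost one in each of the first $m$ occupied slots (in all occupied slots, if there are fewer). Doing this for every $s$ marks at most $2^d(m+1)$ observations. On $[1/2,1)$, the function $\hat g$ built from all $k+1$ observations fits all of them, and it does not change if an unmarked observation is deleted. By exchangeability, the expected error on $[1/2,1)$ with $k$ observations is at most $2^d(m+1)/(k+1)$.

This error is also at most $2^{d+1}mw$, the total length of the $I_s$. Hence it is at most
$$2^{d+1}m\min\{w,1/k\}\le2^{d+1}mw^{1-\alpha}k^{-\alpha}\le c\,k^{-\alpha},$$
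because $mw^{1-\alpha}$ is bounded in $j$.

Next take $s$ with $\tau_s=1$. As long as fewer than $m$ slots of $I_s$ have been hit, each observation hits a new one with probability at least $mw$. So the expected time until $m$ slots are hit is at most $1/w$. By Markov's inequality, the expected error on $[0,1/2)$ is at most
$$\varepsilon\min\{1,1/(wk)\}\le\varepsilon\,(wk)^{-\alpha}=k^{-\alpha}/2.$$
This proves (5), and Theorem 2 gives the upper bound on $R_n$.

*Step 3: A random conditional distribution.* Fix $j$. Let $\mathcal P_s$ be the partition of $\mathbb R^d$ into cubes with vertices in $h\mathbb Z^d+hs/2$, and let $\Gamma_s$ be the union of their boundaries. Put
$$\tau_s(x)=\min\{1,4\operatorname{dist}(x,\Gamma_s)/h\}.$$
Every real number is at distance at least $h/4$ from $h\mathbb Z$ or from $h\mathbb Z+h/2$. Hence $\max_s\tau_s(x)=1$ for all $x$.

Draw $b$ uniformly from $\mathbb F_j$. For each $s$ and each $B\in\mathcal P_s$ which meets $[0,1)^d$, draw a polynomial $p_{s,B}$ of degree less than $m$ with constant term $b$. All other coefficients are independent and uniform. Let $g_x$ be the function of order $j$ specified by $b$, the numbers $\tau_s(x)$, and the polynomials $p_{s,B}$ with $x\in B$. Put $P_x=Q_{g_x}$, and let $X$ be uniform on $[0,1)^d$.

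The functions $g_x$ and $g_z$ can differ only on the $I_s$. If $x$ and $z$ lie in the same cube of $\mathcal P_s$, they differ on a part of $I_s$ of length $2mw|\tau_s(x)-\tau_s(z)|$. Otherwise this length is at most $2mw\max\{\tau_s(x),\tau_s(z)\}$, and both points are within $\|x-z\|$ of $\Gamma_s$. In either case the length is at most
$$8mw\|x-z\|/h=2^{-d}\|x-z\|.$$
Summing over $s$ gives (1).

*Step 4: Lower bound on $R_n$.* Let $j\ge j_0$ be the smallest integer with
$$4e\,nwh^d\le1.\tag{12}$$
This condition reads $2^{(d+1)j}\ge4e\,(2^{d+3}(d+1))^d\,nj^d$. It follows that
$$J\ge2n,\qquad\varepsilon\ge c\,(n\log^dn)^{-\alpha/(d+1)}.$$

Write $Y_l=U_l+g_{X_l}(U_l)$, where the pairs $(X_l,U_l)$ are uniform and independent of $b$ and of the polynomials. Let $E$ be the event that each set $B\times I_s$ with $B\in\mathcal P_s$ contains fewer than $m$ of these pairs. For one such set, this fails with probability at most
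$$\binom nm(2mwh^d)^m\le(2e\,nwh^d)^m\le2^{-m}.$$
There are at most $2^d(3/h)^d\le2^{dj}$ relevant sets, so $\mathbf P(E)\ge1-2^{-j}\ge1/2$.

Condition on pairs $(X_l,U_l)$ for which $E$ holds. The labels in $[1/2,1)$ then involve each $p_{s,B}$ at no more than $m-1$ distinct nonzero points. A polynomial of degree less than $m$ is determined by its constant term and its values at $m-1$ such points, and all values are possible. So, given $b$, the values involved are independent and uniform on $\mathbb F_j$. In particular they are independent of $b$. This is Shamir's secrecy argument.

Consequently, given the data, the bits $b_i$ of those slots of $[0,\varepsilon)$ which contain no $U_l$ are still uniform. There are at least $J/2$ such slots. For each such slot $\Delta$ and every $x$, each of the numbers $P_x(\Delta)$ and $P_x(\Delta+1)$ is equally likely to be $0$ or $\varepsilon/J$. Any estimate of either number has expected absolute error at least $\varepsilon/(2J)$. The distance $V$ is at least half the sum of the absolute errors over disjoint sets. Thus the conditional expected error at every $x$ is at least $\varepsilon/4$, and
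$$R_n(\mathcal Q)\ge\varepsilon/8\ge c\,(n\log^dn)^{-\alpha/(d+1)}.$$

*Step 5: Lower bound on $r_k$.* Let $j\ge j_0$ be the smallest integer with $4ekw\le1$. Then $J\ge2k$ and $\varepsilon\ge c\,k^{-\alpha}$. Take all $\tau_s=1$, and draw $b$ and the $p_s$ as in Step 3. Some $I_s$ contains $m$ or more of the $k$ observations with probability at most $2^d(2ekw)^m\le1/2$. The argument of Step 4 now gives $r_k(\mathcal Q)\ge\varepsilon/8$. □

### 4.4 Proof of Theorem 4

Keep the notation of Section 4.3. We first use a single label, as in Ben-David et al. (2023). For $j\ge j_0$ and $b\in\mathbb F_j$, put $g=b_i$ on slot $i$ of $[0,\varepsilon)$, $g=\langle j,b\rangle$ on $[1/2,1/2+w)$, and $g=0$ elsewhere. Let $\mathcal Q'$ be the family of these $Q_g$, and let $Q_0$ be the uniform distribution on $[0,1)$. A member of order $j$ is within $\varepsilon+w\le2w^\alpha$ of $Q_0$.

We verify (6) for $\mathcal Q'$, with $h$ now denoting the diameter bound of Lemma 2. If some label $\ge2$ is observed, output the member of $\mathcal Q'$ named by the first such label. This member is one of the $P_{X_l}$, so the error is at most $h$. Otherwise output $Q_0$, with error $v=V(P_x,Q_0)$.

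If $v\le2h$, then (6) is clear. If $v>2h$, every $P_z$ with $z\in S$ is at distance at least $v/2$ from $Q_0$. It therefore produces a label $\ge2$ with probability at least $(v/4)^{1/\alpha}$, and the expected error is at most
$$h+v\exp\big(-N(v/4)^{1/\alpha}\big)\le h+c\,(1+N)^{-\alpha}.$$
This proves (6). Applied to constant maps $x\mapsto P_x$, with $h\to0$, it also gives (5).

For (4), take the smallest $j\ge j_0$ with $2kw\le1$ and draw $b$ uniformly. With probability at least $1/2$ no label $\ge2$ is observed, and Step 4 of Section 4.3 gives $r_k(\mathcal Q')\ge\varepsilon/8\ge c\,k^{-\alpha}$. By Lemma 2 and Theorem 1 a),
$$R_n(\mathcal Q')\asymp n^{-\alpha/(1+\alpha d)}.$$

Now let $\beta$ be as in the theorem. Then $\alpha''=(d+1)\beta$ lies in $[\alpha,1)$. Let $\mathcal Q''$ be the family of Theorem 3 for $\alpha''$, reflected to the negative half-line, and put $\mathcal Q=\mathcal Q'\cup\mathcal Q''$.

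Members of different parts have distance $1$, whereas $\|x-z\|<1$ on $[0,1)^d$. So under (1) all $P_x$ belong to the same part, and the sign of $Y_1$ reveals which. Hence
$$r_k(\mathcal Q)=\max\{r_k(\mathcal Q'),r_k(\mathcal Q'')\}\asymp k^{-\alpha}$$
and
$$R_n(\mathcal Q)=\max\{R_n(\mathcal Q'),R_n(\mathcal Q'')\}\asymp(n\log^dn)^{-\beta}.\qquad\square$$
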